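# A Short Proof of the Regret Bounds for Stability-Based Window Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Wang showed that their stability-based rule for selecting a look-back window has minimax optimal dynamic regret, up to logarithmic factors, under unknown non-stationarity. We give a short, self-contained proof for the same algorithm, thresholds and assumptions. It covers strongly convex losses, Lipschitz losses and the general theorem behind both. The deterministic part follows one explicit candidate window in each period. This also removes a doubling condition from the general theorem and improves its constant. The probabilistic part treats both loss classes through one scalar exponential inequality, with no covering nets and no uniform convergence of gradients.

## 1 Introduction

When the distribution of the data drifts, a learner must decide how much of the past to trust. A long look-back window reduces noise but may contain outdated samples. The right length depends on changes that the learner cannot observe directly.

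Huang and Wang [HW25a] address this with Stability-based Adaptive Window Selection (SAWS). The method takes the longest candidate window whose empirical minimizer also performs well on every shorter candidate. It then deletes all older data. Their main theorem bounds its dynamic regret in terms of the number of nearly stationary segments of the environment. The general form is their Theorem 5.2, and the strongly convex and Lipschitz forms are their Theorems 4.1 and 4.2.

Two things make the original proof long. First, it compares the algorithm with an ideal window that need not be a candidate and may already have been deleted. Second, it controls the noise separately for the two loss classes, passing through uniform convergence of gradients in the strongly convex case. We show that both can be avoided.

**Main contributions.**

1. (Witness windows) When the current segment is $r$ periods old, we look at the largest power of two not exceeding $r$, capped by the amount of data in memory. This window is always a candidate and always passes its tests. That fact bounds the present risk and also keeps the next such window long. No ideal window or oracle inequality is needed.

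2. (One concentration argument) We subtract half of the population excess risk from the absolute empirical deviation. The resulting scalar process has small exponential moments for both loss classes. Integrating over the decision set makes the bound uniform.

3. (Full strength) We obtain all three theorems, including the refined bounds in the appendix of [HW25a]. The general theorem holds without their condition $\tau(n,k)\le C\tau(n,2k)$ on the thresholds, and the factor $C^2$ disappears from its conclusion.

The proof of the regret bounds has three short lemmas. The only outside results it quotes are the textbook bounds on sub-gaussian and sub-exponential moment generating functions.

**Related works.** The algorithm, the notions of closeness and segmentation, and the division into a deterministic and a probabilistic part come from [HW25a]. So does the observation that the selected window covers at least half of the segment seen so far. We know of no other proof of their theorems. Our Lemma 1 is a comparison in the manner of Lepskii [Lep91, Mat06]. It corresponds to their Lemma B.1 and uses the averaging step of their Lemma 5.2. A later note [HW25b] derives closeness for bounded losses from local Rademacher bounds, and the last step of our Lemma 2 is the conversion used there.

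Our probabilistic devices are also known. Offsetting a deviation by the excess risk is a standard route to fast rates [LRS15, vEG+15]. Bounding a supremum by an integral over a shrunken copy of the domain is an argument of Blum and Kalai [BK99], also used in [HAK07].

Other work studies different procedures. Mazzetto and Upfal [MU23] select a window at a single time using uniform discrepancies. Brock and Nagler [BN26] prove fast rates for weighted risk minimization. Gafni, Iyengar and Zeevi [GIZ26] analyze a restarting rule for piecewise constant means.

**Outline.** Section 2 recalls the problem and the algorithm. Section 3 states the bounds for the two loss classes, and Section 4 gives the general bound and the key lemmas. Section 5 records the matching lower bounds, and Section 6 compares the two proofs. Complete proofs are in the appendices.

## 2 Problem Setup

Let $\Omega$ be a decision set and $\ell$ a known loss. In period $n=1,2,\dots$, the learner chooses $\theta_n\in\Omega$ and then receives $B$ i.i.d. samples $z_{n,1},\dots,z_{n,B}$ from an unknown distribution $\mathcal P_n$. Different batches are independent. The population and empirical losses are
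$$F_n(\theta)=\mathbb E_{z\sim\mathcal P_n}\ell(\theta,z),\qquad f_n(\theta)=\frac1B\sum_{i=1}^B\ell(\theta,z_{n,i}).$$
For $1\le k<n$, let $F_{n,k}$ and $f_{n,k}$ be the averages of $F_t$ and $f_t$ over $n-k\le t\le n-1$. Let $\widehat\theta_{n,k}$ be a minimizer of $f_{n,k}$.

The *gap* of a lower bounded function $g$ on $\Omega$ is $\bar g=g-\inf_\Omega g$. In particular, $\bar F_{n,k}$ is the gap of $F_{n,k}$. The dynamic regret is
$$R_N=\sum_{n=1}^N\bar F_n(\theta_n).$$

**Algorithm (SAWS; Algorithm 4 of [HW25a]).** The input is a family of thresholds $\tau(n,k)\ge0$. Set $K_1=0$ and take any $\theta_1\in\Omega$. For each $n\ge2$:

1. Form the set of *candidates* $\mathcal K_n=\{\min\{2^s,K_{n-1}+1\}:s=0,1,2,\dots\}$.
2. Call $k\in\mathcal K_n$ *admissible* if $\bar f_{n,i}(\widehat\theta_{n,k})\le\tau(n,i)$ for all $i\in\mathcal K_n$ with $i\le k$.
3. Let $K_n$ be the largest admissible candidate, and output $\theta_n=\widehat\theta_{n,K_n}$.

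The candidate $1$ is always admissible. The cap $K_{n-1}+1$ is the number of batches still in memory.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{Lip}(g)$ for the Lipschitz constant of $g$ on $\Omega$. For $p\in\{1,2\}$, let $\|X\|_{\psi_p}=\sup_{s\ge1}s^{-1/p}(\mathbb E|X|^s)^{1/s}$. For a random vector, this norm is the supremum over its projections on unit vectors. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on the constants $M,\rho,L,\sigma,\lambda$ below and, in regret bounds, on $C_\tau$.

## 3 Regret Bounds in Common Settings

In this section, $\Omega\subseteq\mathbb R^d$ is closed and convex with diameter $M<\infty$. We impose one of the following two assumptions from [HW25a], for every $n$ and $z\sim\mathcal P_n$.

**Assumption S (Strongly convex population losses).** The loss $\ell(\cdot,z)$ is convex and continuously differentiable. The function $F_n$ is $\rho$-strongly convex and $L$-smooth, where $0<\rho\le L$, and its minimizer $\theta_n^*$ is interior to $\Omega$. Moreover,
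$$\sup_{\theta}\|\nabla\ell(\theta,z)-\nabla F_n(\theta)\|_{\psi_1}\le\sigma,\qquad \mathbb E\operatorname{Lip}(\nabla\ell(\cdot,z))\le\lambda^2d.$$

**Assumption L (Lipschitz population losses).** We have $\operatorname{Lip}(F_n)\le\lambda$, $\mathbb E\operatorname{Lip}(\ell(\cdot,z))\le\lambda\sqrt d$, and
$$\sup_{\theta,\theta'}\|\ell(\theta,z)-\ell(\theta',z)-F_n(\theta)+F_n(\theta')\|_{\psi_2}\le\sigma.$$

To treat the two settings together, define an exponent $\beta$, a drift $\Delta$ and a constant $c_\star$:

| | $\beta$ | $\Delta(s,t)$ | $c_\star$ |
|---|---|---|---|
| Assumption S | $1$ | $\frac\rho2\lVert\theta_s^*-\theta_t^*\rVert^2$ | $\max\{\sigma^2/\rho,\ M\sigma\}$ |
| Assumption L | $1/2$ | $2\lVert F_s-F_t\rVert_\infty$ | $\sigma$ |

**Definition 1 (Segmentation).** Integers $0=N_0<\dots<N_J=N-1$ divide $[N-1]$ into segments $S_j=\{N_{j-1}+1,\dots,N_j\}$ of lengths $n_j$. The segmentation is *quasi-stationary* if
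$$\Delta(s,t)\le c_\star\Big(\frac d{Bn_j}\Big)^\beta\qquad\text{for all }j\in[J]\text{ and }s,t\in S_j.$$

This restates Definitions 4.1 and 4.2 of [HW25a].

**Theorem 1 (Regret bound).** *Let Assumption S or L hold. There is a constant $\bar C_\tau$, depending only on $M$ and the constants in that assumption, with the following property. Take $\alpha\in(0,1]$ and $C_\tau\ge\bar C_\tau$, and run SAWS with*
$$\tau(n,k)=C_\tau\Big(\frac{d\Lambda_n}{Bk}\Big)^\beta,\qquad\Lambda_n=\log(\alpha^{-1}+B+n).$$
*With probability at least $1-\alpha$, for every $N\ge2$ and every quasi-stationary segmentation,*
$$R_N\lesssim1+\Lambda_N^{3\beta-1}\sum_{j=1}^J\min\Big\{n_j^{1-\beta}\Big(\frac dB\Big)^\beta,\ n_j\Big\}+\sum_{j=1}^J\min\{\Delta(N_j,N_j+1),1\}.\tag{1}$$
*In particular,*
$$R_N\lesssim\Lambda_N^{3\beta-1}\min\Big\{J+N\Big(\frac{Jd}{BN}\Big)^\beta,\ N\Big\}.\tag{2}$$

The proof is in Appendix B. The minimum in (2) equals $\min\{J(d/B+1),N\}$ under Assumption S and $\min\{J+\sqrt{JNd/B},N\}$ under Assumption L. These are the bounds in Theorems 4.1 and 4.2 of [HW25a]. Inequality (1) contains the refined versions from which they deduce their path variation bounds.

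## 4 A General Regret Bound

Theorem 1 follows from a deterministic statement and one concentration lemma.

### 4.1 Regret Analysis via Witness Windows

Here $\Omega$ is any set, the losses are lower bounded, and the empirical minimizers exist.

**Definition 2 (Closeness, [HW25a]).** For $\varepsilon,\delta\ge0$, two functions $f$ and $g$ are *$(\varepsilon,\delta)$-close* if $\bar f\le e^\varepsilon(\bar g+\delta)$ and $\bar g\le e^\varepsilon(\bar f+\delta)$ on $\Omega$.

**Theorem 2 (General regret bound).** *Fix $N\ge2$, $\varepsilon\ge0$ and a segmentation of $[N-1]$. Let the thresholds $\tau(n,k)$, $1\le k<n\le N$, be non-increasing in $k$ and non-decreasing in $n$. Put $\gamma(n,k)=\tau(n,k)/(6e^{4\varepsilon})$, and suppose that:*

- *(a) $f_{n,k}$ and $F_{n,k}$ are $(\varepsilon,\gamma(n,k))$-close for all $1\le k<n\le N$;*
- *(b) $F_s$ and $F_t$ are $(\varepsilon,\gamma(N_{j-1}+r+1,r))$-close for all $j\in[J]$, $s,t\in S_j$ and $r\in[n_j]$;*
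- *(c) $F_{N_j}$ and $F_{N_j+1}$ are $(\varepsilon,\delta_j)$-close for all $j\in[J]$.*

*Let $U=\max_{n\le N}\sup_\Omega\bar F_n$ and $T(n)=\sum_{i=1}^n\min\{\tau(N,i),U\}$. Then SAWS satisfies*
$$R_N\le\bar F_1(\theta_1)+3e^{3\varepsilon}\sum_{j=1}^JT(\lceil n_j/2\rceil)+e^\varepsilon\sum_{j=1}^J\delta_j.$$

**Remark 1 (Relation to the original statement).** Theorem 5.2 of [HW25a] assumes (a) with a tolerance $\psi\le\tau/(6e^{5\varepsilon})\le\gamma$. It assumes (b) with the tolerance $\psi(N_{j-1}+r,r)$, which is at most $\gamma(N_{j-1}+r+1,r)$. (For $j=1$, the symbol $\psi(r,r)$ is outside their index range. We read it as $\psi(r+1,r)$, the error of the first $r$ batches.) It also assumes the doubling condition with some $C\ge1$, and its conclusion has $C^2T(n_j)$ in place of $T(\lceil n_j/2\rceil)$. Thus Theorem 2 implies it.

The proof needs only one fact about the tests.

**Lemma 1 (Comparison).** *In the setting of Theorem 2, let $2\le n\le N$ and $k\in\mathcal K_n$. Let $G$ be $(\varepsilon,\gamma(n,k))$-close to each of $F_{n-k},\dots,F_{n-1}$. Then*
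$$K_n\ge k\qquad\text{and}\qquad\bar G(\theta_n)\le\tfrac32e^{2\varepsilon}\tau(n,k).$$

Suppose that $r$ batches of a segment have been seen before period $n$. We apply Lemma 1 to the *witness window*
$$w_r=\min\{2^{\lfloor\log_2r\rfloor},\ K_{n-1}+1\}.\tag{3}$$
It is a candidate by its form, and it lies inside the segment because $w_r\le r$. The first conclusion of the lemma keeps $w_r\ge r/2$ from one period to the next. The second bounds the risk. Appendices A.1 and A.2 give the proofs.

### 4.2 The Stochastic Error

The next lemma supplies hypothesis (a) for both loss classes. It is proved in Appendix A.3.

**Lemma 2 (Concentration).** *In either setting of Section 3, there is a constant $C_0$, depending only on $M$ and the constants in the assumption, such that the following holds for every $\alpha\in(0,1]$. With probability at least $1-\alpha$, for all $n>k\ge1$, the functions $f_{n,k}$ and $F_{n,k}$ are $\big(\log2,\ C_0(d\Lambda_n/(Bk))^\beta\big)$-close.*

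## 5 Minimax Lower Bounds

For completeness, we check that (2) is optimal up to its logarithmic factor. We use the two problems from Section 6 of [HW25a].

- *Mean estimation* ($\beta=1$). The set $\Omega$ is the unit ball, $\ell(\theta,z)=\frac12\|\theta-z\|^2$, and $z\sim N(\theta^*,I_d)$ with $\|\theta^*\|\le1/2$.
- *Linear optimization* ($\beta=1/2$). Here $\Omega=[-d^{-1/2},d^{-1/2}]^d$ and $\ell(\theta,z)=z^\top\theta$. The sample equals $\pm\sqrt d\,e_i$ with probability $(\frac12\pm\mu_i)/d$, where $e_i$ is the $i$-th basis vector and $\mu\in[-\frac12,\frac12]^d$.

They satisfy Assumptions S and L, respectively, with universal constants.

**Theorem 3 (Lower bound).** *Let $N\ge2$ and let $J$ divide $N-1$. In either problem, for every algorithm there is an environment that is constant on each of $J$ segments of equal length and satisfies*
$$\mathbb ER_N\ge c\min\Big\{J+N\Big(\frac{Jd}{BN}\Big)^\beta,\ N\Big\},$$
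*where $c>0$ is universal.*

This gives Theorems 6.1 and 6.2 of [HW25a]. The proof, in Appendix C, is the standard hypercube argument of Assouad (see [Tsy09]).

## 6 Discussions

The table shows what replaces each part of the original proof of the regret bounds.

| Task | In [HW25a] | Here |
|---|---|---|
| Risk in one period | Rules for closeness, two ideal windows and an oracle inequality (Lemmas 5.2, B.1, Theorem B.1) | One inequality evaluated at two points |
| Deleted data and rounding to the grid | An induction with three cases (Lemma B.2) and two uses of the doubling condition | The one-line recursion (6) |
| Strongly convex noise | Nets on the domain and the sphere, two tail regimes, and conversion from gradients to gaps (Lemmas 5.1, C.1, C.2, E.2) | One scalar process and one integral |
| Lipschitz noise | A separate net argument (Lemmas C.5, C.6) | The same process and integral |

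The two loss classes differ in the concentration argument mainly through the parameter $\eta$ of the exponential moment. It is constant under strong convexity and decreases with the window length otherwise. As in [HW25a], the thresholds depend on the noise and smoothness constants, and our proof does not address how to choose them from data.

## Appendix A Proofs for Section 4

Write $a=e^\varepsilon\ge1$.

### A.1 Proof of Lemma 1

Put $\gamma=\gamma(n,k)$. For $i\le k$, let $A_i=\frac1i\sum_{t=n-i}^{n-1}\bar F_t$. This function is non-negative and differs from $F_{n,i}$ by a constant, so $A_i=\bar F_{n,i}+\inf A_i\ge\bar F_{n,i}$. Averaging the hypothesis on $G$ gives
$$\bar G\le a(A_i+\gamma),\qquad A_i\le a(\bar G+\gamma).\tag{4}$$
The second inequality shows that $\inf A_k\le a\gamma$. The first inequality and (a) then give
$$\bar G\le a(\bar F_{n,k}+2a\gamma)\le a^2(\bar f_{n,k}+3\gamma).\tag{5}$$

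Evaluate (5) at $\widehat\theta_{n,k}$, where $\bar f_{n,k}$ vanishes. We get $\bar G(\widehat\theta_{n,k})\le3a^2\gamma$, so $\bar F_{n,i}(\widehat\theta_{n,k})\le4a^3\gamma$ by (4). By (a), for all $i\le k$,
$$\bar f_{n,i}(\widehat\theta_{n,k})\le4a^4\gamma+a\gamma(n,i)\le5a^4\gamma(n,i)\le\tau(n,i).$$
Hence $k$ is admissible and $K_n\ge k$.

Since $K_n$ is admissible and $k\le K_n$ is a candidate, $\bar f_{n,k}(\theta_n)\le\tau(n,k)$. Evaluating (5) at $\theta_n$ and using $3\gamma\le\tau(n,k)/2$ gives the second claim. ∎

**Remark 2 (Two by-products).** Neither of the following is used below.

- The proof works for any candidate set. Take $G=F_{n-1}$ and the largest candidate not exceeding the ideal window $\bar k$ of [HW25a]. One use of their doubling condition then gives their single-period bound, Theorem 5.1.
- Suppose the minimizers are approximate, with $\bar f_{n,i}(\widehat\theta_{n,i})\le\gamma(n,i)$, and the tests use $f_{n,i}(\widehat\theta_{n,k})-f_{n,i}(\widehat\theta_{n,i})$. The constants $3a^2,4a^3,5a^4$ become $4a^2,5a^3,6a^4$, and Lemma 1 holds with $5/3$ in place of $3/2$.

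### A.2 Proof of Theorem 2

Fix $j\in[J]$. For $r\in[n_j]$, let $n=N_{j-1}+r+1$ and define $w_r\in\mathcal K_n$ by (3). Since $w_r\le r$, the periods $n-w_r,\dots,n-1$ lie in $S_j$, and $\gamma(n,r)\le\gamma(n,w_r)$. By (b), Lemma 1 applies with $k=w_r$ and $G=F_t$ for every $t\in S_j$.

Its first conclusion is $K_n\ge w_r$. Therefore
$$w_1=1,\qquad w_{r+1}\ge\min\Big\{\frac{r+1}2,\ w_r+1\Big\}\quad(r<n_j),\tag{6}$$
and $w_r\ge\lceil r/2\rceil$ by induction. Its second conclusion, the monotonicity of $\tau$ and the bound $\bar F_t\le U$ now give
$$\bar F_t(\theta_n)\le\tfrac32a^2\min\{\tau(N,\lceil r/2\rceil),U\}\qquad\text{for all }t\in S_j.$$
If $r<n_j$, take $t=n$. If $r=n_j$, take $t=N_j$ and use (c). In both cases,
$$\bar F_n(\theta_n)\le\tfrac32a^3\min\{\tau(N,\lceil r/2\rceil),U\}+a\delta_j\mathbf 1\{r=n_j\}.$$
Each value of $\lceil r/2\rceil$ occurs at most twice, so the sum over $r\in[n_j]$ is at most $3a^3T(\lceil n_j/2\rceil)+a\delta_j$. As $j$ and $r$ vary, $n$ takes each value in $\{2,\dots,N\}$ exactly once. Adding $\bar F_1(\theta_1)$ gives the theorem. ∎

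### A.3 Proof of Lemma 2

Fix $n>k\ge1$. Write $f=f_{n,k}$, $F=F_{n,k}$, $m=Bk$, $q=\alpha^{-1}+B+n$ and $\Lambda=\log q$. Then $\Lambda\ge1$ and $m\le q^2$. Let $u$ minimize $F$ over the compact set $\Omega$, and define
$$D=f-f(u)-\bar F,\qquad Z=\eta m\big(|D|-\tfrac12\bar F\big).$$
With $c_0$ from Fact 1 in Appendix D, we choose
$$\eta=\min\Big\{\frac1{c_0\sigma M},\frac\rho{4c_0\sigma^2}\Big\}\ \text{ under S},\qquad\eta=\sqrt{\frac{d\Lambda}m}\ \text{ under L}.$$
In both cases $\eta\asymp(d\Lambda/m)^{1-\beta}$.

*Exponential moment.* For fixed $\theta$, the quantity $mD(\theta)$ is a sum of $m$ independent centered variables of the form
$$X=\ell(\theta,z)-\ell(u,z)-F_t(\theta)+F_t(u),\qquad z\sim\mathcal P_t.$$
Under L, Fact 1 gives $\log\mathbb Ee^{\pm\eta X}\le c_0\sigma^2d\Lambda/m$.

Under S, the variable $X$ is the integral of $\langle\nabla\ell(\cdot,z)-\nabla F_t,\theta-u\rangle$ over the points $u+s(\theta-u)$, $s\in[0,1]$. By Minkowski's inequality, $\|X\|_{\psi_1}\le\sigma\|\theta-u\|$, so $\|\eta X\|_{\psi_1}\le1/c_0$. Fact 1 and the strong convexity of $F$ give
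$$\log\mathbb Ee^{\pm\eta X}\le c_0\eta^2\sigma^2\|\theta-u\|^2\le\frac{\eta\rho}4\|\theta-u\|^2\le\frac\eta2\bar F(\theta).$$

By independence and $e^{|x|}\le e^x+e^{-x}$, both cases yield
$$\mathbb Ee^{Z(\theta)}\le2\exp(c_0\sigma^2d\Lambda).\tag{7}$$

*Lipschitz constant.* For $z\sim\mathcal P_t$, we have $\mathbb E\operatorname{Lip}(\ell(\cdot,z))\lesssim d^\beta$. Under L this is assumed. Under S we have $\nabla F_t(\theta_t^*)=0$, so each coordinate of $\nabla\ell(\theta_t^*,z)$ has $L^2$ norm at most $2\sigma$. Hence
$$\mathbb E\operatorname{Lip}(\ell(\cdot,z))\le\mathbb E\|\nabla\ell(\theta_t^*,z)\|+M\,\mathbb E\operatorname{Lip}(\nabla\ell(\cdot,z))\le2\sigma\sqrt d+M\lambda^2d.$$
It follows that $\operatorname{Lip}(F)\le\mathbb E\operatorname{Lip}(f)\lesssim d^\beta$, and so
$$\mathbb E\operatorname{Lip}(Z)\lesssim\eta md^\beta\lesssim md\Lambda\le q^2d\Lambda.\tag{8}$$

*Conclusion.* Apply Lemma 3 of Appendix D with $h=q^{-4}$. By (7) and (8), $\sup Z\lesssim d\Lambda$ with probability at least $1-2q^{-4}$. The failure probabilities over all $n$ and $k$ sum to at most
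$$\sum_{n\ge2}\frac{2n}{(\alpha^{-1}+B+n)^4}\le\sum_{n\ge2}\frac1{(\alpha^{-1}+n)^2}\le\alpha.$$
Outside these events, dividing by $\eta m$ gives $|D|\le\frac12\bar F+\xi$, where $\xi=C_0(d\Lambda/m)^\beta$ for a suitable $C_0$. That is,
$$\tfrac12\bar F-\xi\le f-f(u)\le\tfrac32\bar F+\xi.$$
The left inequality shows that $0\le f(u)-\inf f\le\xi$. Therefore $\bar F\le2(\bar f+\xi)$ and $\bar f\le2(\bar F+\xi)$. ∎

## Appendix B Proof for Section 3

We prove Theorem 1 by checking the hypotheses of Theorem 2.

Under S, take $e^\varepsilon=2L/\rho\ge2$ and $U_0=LM^2/2$. Smoothness, $\nabla F_s(\theta_s^*)=0$ and strong convexity give
$$\bar F_s(\theta)\le\frac L2\|\theta-\theta_s^*\|^2\le L\|\theta-\theta_t^*\|^2+L\|\theta_s^*-\theta_t^*\|^2\le e^\varepsilon\big(\bar F_t(\theta)+\Delta(s,t)\big).$$
Under L, take $e^\varepsilon=2$ and $U_0=\lambda M$. Since $|\inf F_s-\inf F_t|\le\|F_s-F_t\|_\infty$, we have $\bar F_s\le\bar F_t+\Delta(s,t)$.

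In both cases every $\bar F_s$ is at most $U_0$. So any two losses $F_s$ and $F_t$ are $(\varepsilon,\min\{\Delta(s,t),U_0\})$-close. In particular, (c) holds with $\delta_j=\min\{\Delta(N_j,N_j+1),U_0\}$.

Set $\bar C_\tau=6e^{4\varepsilon}\max\{C_0,c_\star\}$. The thresholds have the required monotonicity, and
$$\gamma(n,k)\ge\max\{C_0,c_\star\}\Big(\frac{d\Lambda_n}{Bk}\Big)^\beta.$$
Hence (b) follows from Definition 1, and (a) holds for all horizons at once on the event of Lemma 2.

For $n\le N$, we have $\sum_{i\le n}i^{-1}\le2\Lambda_N$ and $\sum_{i\le n}i^{-1/2}\le2\sqrt n$. Thus
$$T(\lceil n_j/2\rceil)\le T(n_j)\lesssim\Lambda_N^{3\beta-1}\min\big\{n_j^{1-\beta}(d/B)^\beta,\ n_j\big\},$$
and Theorem 2 gives (1). Finally, (2) follows from $1\le J\le\sum_jn_j\le N$ and the bound $\sum_jn_j^{1-\beta}\le J^\beta N^{1-\beta}$, which holds by concavity. ∎

## Appendix C Proof for Section 5

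Fix $r\in(0,1/4]$. For each segment, independently draw $\nu$ uniformly from $\{\pm1\}^d$. On that segment use $\theta^*=r\nu/\sqrt d$ for mean estimation and $\mu=r\nu$ for linear optimization. Set $\mathcal P_N=\mathcal P_{N-1}$. The gaps in the two problems are
$$\frac12\sum_{i=1}^d\Big(\theta_i-\frac{r\nu_i}{\sqrt d}\Big)^2\qquad\text{and}\qquad\frac{2r}d\sum_{i=1}^d\big(1+\sqrt d\,\nu_i\theta_i\big),$$
where $\theta_i$ now denotes a coordinate of the decision. Regard the sign of $\theta_i$, or of $-\theta_i$ in the second problem, as a guess of $\nu_i$, with ties broken arbitrarily. Every wrong guess costs at least $r^{2\beta}/(2d)$.

The Kullback–Leibler divergence between the laws of one sample before and after flipping $\nu_i$ is $2r^2/d$ or $\frac{2r}d\log\frac{1+2r}{1-2r}$, respectively. Both are at most $16r^2/d$.

Suppose the learner has seen $s$ samples from the current segment, where $sr^2\le d/32$. Condition on all signs except $\nu_i$. By Pinsker's inequality, the two possible laws of the data are within total variation distance $1/2$. So each guess is wrong with probability at least $1/4$, and the expected gap in this period is at least $r^{2\beta}/8$.

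With $r=1/4$, this applies to the first period of every segment, where $s=0$. The expected regret is then at least $J/128$. With $r^2=\frac1{32}\min\{1,Jd/(BN)\}$, it applies to all of the first $N-1$ periods, since $s\le BN/J$. The expected regret is then at least $\frac1{512}\min\{N,N(Jd/(BN))^\beta\}$.

The worst environment is at least as bad as either average, hence at least as bad as half their sum. This proves Theorem 3. ∎

## Appendix D Technical Lemmas

**Fact 1** ([Ver12], display (5.12) and Lemma 5.15). *There is a universal constant $c_0\ge1$ such that every centered random variable $X$ satisfies $\log\mathbb Ee^X\le c_0\|X\|_{\psi_2}^2$. If $\|X\|_{\psi_1}\le1/c_0$, then also $\log\mathbb Ee^X\le c_0\|X\|_{\psi_1}^2$.*

**Lemma 3 (From pointwise to uniform bounds).** *Let $\Omega\subseteq\mathbb R^d$ be compact and convex with diameter $M$. Let $Z$ be a random Lipschitz function on $\Omega$ with $\mathbb Ee^{Z(\theta)}\le e^b$ for every $\theta$. For any $h\in(0,1]$, with probability at least $1-2h$,*
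$$\sup_\Omega Z\le b+3d\log(1/h)+hM\,\mathbb E\operatorname{Lip}(Z).$$

*Proof.* Let $\pi$ be the uniform probability measure on $\Omega$, taken within its affine hull. By Fubini's theorem and Markov's inequality, with probability at least $1-2h$,
$$\int e^Z\,d\pi\le\frac{e^b}h\qquad\text{and}\qquad\operatorname{Lip}(Z)\le\frac{\mathbb E\operatorname{Lip}(Z)}h.$$
For any $\theta\in\Omega$, the set $(1-h^2)\theta+h^2\Omega$ lies in $\Omega$ and has measure at least $h^{2d}$. Its points are within distance $h^2M$ of $\theta$. Hence
$$h^{2d}\exp\big(Z(\theta)-h^2M\operatorname{Lip}(Z)\big)\le\int e^Z\,d\pi.$$
Take logarithms and use $2d+1\le3d$. ∎
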